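# A Direct Proof of the Learnability Criterion for Neuro-Symbolic Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a direct proof of the theorem of He and Li that a neuro-symbolic (NeSy) task is learnable exactly when its derived constraint satisfaction problem (DCSP) has one solution. The proof retains their sample complexity and uses no auxiliary lemma, no comparison of population risks and no limit. Both halves follow from one inclusion: the empirical risk minimizers contain the DCSP solutions, and equal them once every constraint has been drawn. The negative half holds against all algorithms. We also show that the one sampling estimate in the proof, the coupon collector's bound, is a special case of the theorem itself.

## 1. Introduction

A hybrid NeSy system, such as DeepProbLog (Manhaeve et al., 2018) or abductive learning (Dai et al., 2019), uses a learned model to turn raw inputs into concepts, and a knowledge base to turn concepts into an answer. Training data record only inputs and answers, although the goal is to get the concepts right.

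Correct answers need not imply correct concepts. If the answer is the exclusive or of two handwritten bits, a model that misreads every bit never answers wrongly. He and Li (2025) determined when such failures are avoidable, for models that already cluster the inputs correctly.

**Theorem 1.1 (Informal; He and Li).** *Form the constraint satisfaction problem of naming the clusters so that all answers are correct.*

- *With exactly one solution, the task is learnable. Any sample size $N>\frac1\kappa\log(|\mathcal B|/\epsilon)$ gives concept error at most $\epsilon$, where $\mathcal B$ is the set of possible concept sequences and $\kappa$ bounds their probabilities from below.*
- *With several solutions, the task is unlearnable.*

Their proof has three stages. A first lemma shows, in two directions, that under uniqueness the population NeSy risk tends to zero exactly when the concept risk does. A second lemma combines this equivalence with a union bound to analyze empirical risk minimization (ERM). A separate argument by contradiction handles multiple solutions.

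We show that the risks need not be compared at all. The DCSP solutions form an intersection of $|\mathcal B|$ sets, and the empirical risk minimizers form the intersection of those sets that were sampled. This identity makes the first lemma unnecessary and serves both halves of the theorem, so the case distinction is postponed to the last step.

Section 2 discusses earlier work and Section 3 fixes the setting. Section 4 gives the formal theorem with its complete proof, followed by examples and a tightness result. Sections 5 and 6 give limitations and conclusions.

## 2. Related Works

The closest work is that of He and Li (2025), whose proof is the only one we know. Our comparisons and numbering refer to their arXiv version of March 2025. The theorem, the view of ERM as constraint solving, the union bound over $\mathcal B$, and the observation that data cannot separate two solutions are all theirs. Our contribution is the shorter route from these ideas to the theorem. The set of hypotheses consistent with a sample is the version space of Mitchell (1982), and our bound against arbitrary algorithms is the standard two-point argument (Le Cam, 1973).

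Unintended solutions are also known as reasoning shortcuts; see the survey of Marconato et al. (2025). Marconato et al. (2023) count them as concept maps that preserve the answer on the support of the data, which is the description we use. Takemura et al. (2026) study the complexity of deciding uniqueness and the number of label queries needed to restore it. Xu (2026) studies symmetries of the solution set. For general hypothesis classes, Wang et al. (2023) characterize distribution-free learnability by a different condition, which they use to bound the concept risk in terms of the risk on answers.

## 3. Preliminaries

Bold letters denote sequences, and functions act on sequences entry by entry. We write $[n]=\{1,\dots,n\}$, and logarithms are natural.

### 3.1 Problem Setup

A task $\mathcal T=\langle\mathcal X,\mathcal Y,\mathtt{KB}\rangle$ has a concept space $\mathcal Z$ of size $L$ and an unknown labeling function $g:\mathcal X\to\mathcal Z$. The knowledge base is represented by its forward operator: $\sigma(\boldsymbol z)$ is the answer entailed by $\boldsymbol z\in\mathcal Z^m$, or $\bot$ if there is none. Examples $(\boldsymbol x_i,y_i)\in\mathcal X^m\times\mathcal Y$, $i\in[N]$, are drawn independently from a distribution $\mathcal D$ under which $y=\sigma(g(\boldsymbol x))$.

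**Definition 3.1.** With $\mu$ the distribution of a single instance, the *concept risk* of $f:\mathcal X\to\mathcal Z$ is
$$R_{0/1}(f;g)=\Pr_{x\sim\mu}[f(x)\ne g(x)].$$

### 3.2 Neuro-Symbolic Methods

ERM over a hypothesis space $\mathcal F$ returns a member of
$$\hat{\mathcal S}=\operatorname*{arg\,min}_{f\in\mathcal F}\ \#\{i\in[N]:\sigma(f(\boldsymbol x_i))\ne y_i\}.$$
Ties may be broken in any way.

## 4. Learnability Analysis

We use the PAC notion (Valiant, 1984) adopted by He and Li.

**Definition 4.1.** The task is *learnable* under $\mathcal D$ if, for all $\epsilon,\delta\in(0,1)$, some algorithm returns $\hat f$ with $\Pr[R_{0/1}(\hat f;g)\le\epsilon]\ge1-\delta$ for all sufficiently large $N$. If not, it is *unlearnable*.

The algorithm knows $\mathtt{KB}$ and $\mathcal F$, and may even be tailored to $\mathcal D$, but it is not told $g$. The guarantee must therefore hold for every labeling function in $\mathcal F$ that generates $\mathcal D$.

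### 4.1 Restricted Hypothesis Space

**Definition 4.2.** The space $\mathcal F^*$ consists of the functions $f:\mathcal X\to\mathcal Z$ satisfying $f(x)=f(x')\iff g(x)=g(x')$ for all $x,x'$.

As is implicit in He and Li, every concept occurs: each of the $L$ *clusters* $g^{-1}(z)$ has positive $\mu$-measure. A hypothesis simply renames the clusters, so
$$\mathcal F^*=\{\pi\circ g:\ \pi\text{ is a permutation of }\mathcal Z\}.$$

### 4.2 Derived Constraint Satisfaction Problem

Let $\mathcal B$ be the set of sequences that $g(\boldsymbol x)$ takes with positive probability.

**Definition 4.3.** The DCSP has one variable for each cluster, and the variables take distinct values in $\mathcal Z$. An assignment is thus a hypothesis $\pi\circ g\in\mathcal F^*$. Each $\boldsymbol z\in\mathcal B$ imposes the constraint that its answer be preserved. The hypotheses satisfying this constraint, and the *solution space*, are
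$$C(\boldsymbol z)=\{\pi\circ g\in\mathcal F^*:\sigma(\pi(\boldsymbol z))=\sigma(\boldsymbol z)\},\qquad \mathcal S=\bigcap_{\boldsymbol z\in\mathcal B}C(\boldsymbol z).$$

He and Li list one constraint per example. Since the criterion concerns the task, we include every example that can occur. Distinctness of the values comes from Definition 4.2. Section 4.4 shows that the theorem needs both distinctness and the occurrence of the concepts.

### 4.3 Conditions of Learnability

**Assumption 4.4.** Each sequence in $\mathcal B$ has probability at least $\kappa>0$.

He and Li also assume that $\mathcal B$ is finite and that the DCSP is solvable. Both are automatic, since $|\mathcal B|\le1/\kappa$ and $g\in\mathcal S$. The following is their Theorem 4.10, with the probabilistic meaning of each half spelled out.

**Theorem 4.5.** *Let the hypothesis space be $\mathcal F^*$, and let $\mathcal D$ be any distribution satisfying Assumption 4.4.*

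**(a)** *If the DCSP has exactly one solution, the task is learnable. Whenever*
$$N>\frac1\kappa\log\frac{|\mathcal B|}{\epsilon},$$
*with probability greater than $1-\epsilon$ every empirical risk minimizer has concept risk zero. In particular, the expected concept risk of ERM is below $\epsilon$.*

**(b)** *Otherwise the task is unlearnable. Some $f\in\mathcal F^*$ with $r=R_{0/1}(f;g)>0$ is almost surely an empirical risk minimizer for every $N$. Moreover, for every algorithm and every $N$, one of the labeling functions $f,g$ forces concept risk at least $r/2$ with probability at least $1/2$.*

**Proof.** Put $\boldsymbol z_i=g(\boldsymbol x_i)$, which lies in $\mathcal B$ almost surely. A hypothesis answers example $i$ correctly exactly when it belongs to $C(\boldsymbol z_i)$. Since $g$ makes no mistakes, the minimizers are the hypotheses that make none. Hence
$$g\in\mathcal S=\bigcap_{\boldsymbol z\in\mathcal B}C(\boldsymbol z)\ \subseteq\ \bigcap_{i\in[N]}C(\boldsymbol z_i)=\hat{\mathcal S}.\tag{1}$$
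The two intersections can differ only if some $\boldsymbol z\in\mathcal B$ is never drawn, so
$$\Pr[\hat{\mathcal S}\ne\mathcal S]\le|\mathcal B|(1-\kappa)^N\le|\mathcal B|e^{-\kappa N}.\tag{2}$$

(a) Here $\mathcal S=\{g\}$, and the condition on $N$ makes the right side of (2) less than $\epsilon$. The bound in expectation follows because risks are at most $1$. Using $\delta$ in place of $\epsilon$ gives Definition 4.1.

(b) Take $f\in\mathcal S\setminus\{g\}$. It is a minimizer by (1), and $r>0$ because it differs from $g$ on a whole cluster. As $f$ and $g$ give the same answers almost surely, an algorithm's output $h$ has the same law whichever is the labeling function. But $R_{0/1}(h;f)+R_{0/1}(h;g)\ge r$, so one of the two terms is at least $r/2$ with probability at least $1/2$. Definition 4.1 thus fails for $\epsilon<r/2$ and $\delta<1/2$. ∎

The alternative labeling function $f$ in (b) only renames the clusters. It therefore satisfies the same assumptions as $g$, with the same $\mathcal F^*$, $|\mathcal B|$ and $\kappa$.

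Because (2) does not assume uniqueness, it also gives a finite-sample form of the asymptotic bound $d/L$ in He and Li's Theorem 4.11.

**Corollary 4.6.** *Let $\Delta$ be the union of the $d$ clusters on which the solutions do not all agree. The output $\hat f$ of ERM satisfies*
$$\mathbb E\,R_{0/1}(\hat f;g)\le\mu(\Delta)+|\mathcal B|e^{-\kappa N}.$$
*For equally likely clusters, $\mu(\Delta)=d/L$.*

**Proof.** If $\hat{\mathcal S}=\mathcal S$, then $\hat f$ and $g$ are both solutions and agree outside $\Delta$. Otherwise, bound the risk by $1$ and apply (2). ∎

### 4.4 Examples

*Addition.* Suppose all pairs of digits occur and the answer is their sum. The pair $(a,a)$ forces $2\pi(a)=2a$, so the solution is unique and the task is learnable.

*Exclusive or.* Exchanging $0$ and $1$ gives a second solution with $r=1$, so the task is unlearnable.

*Why the values are distinct.* Take $\mathcal Z=\{0,1\}$, $\sigma(z_1,z_2)=z_1\vee z_2$ and $\mathcal B=\{(0,1),(1,1)\}$. The exchange of $0$ and $1$ violates the constraint of $(1,1)$, so the task is learnable over $\mathcal F^*$. Counting the constant assignment $1$ as a second solution would make (b) false. Our proof never uses that $\pi$ is injective, so it also applies if repeated values are allowed in *both* the DCSP and the hypothesis space.

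*Why the concepts must occur.* If $8$ and $9$ never appear in the addition task, exchanging them is a second solution with zero risk, and the task is still learnable. Without the occurrence convention, the same proof shows that a task is learnable exactly when all its solutions have zero concept risk.

### 4.5 Tightness of the Sample Size

The estimate (2) is the coupon collector's tail bound. The next result, proved in Appendix A and not needed for Theorem 4.5, shows that any proof of the ERM guarantee also proves that bound.

**Proposition 4.7.** *For any positive probabilities $p_1,\dots,p_n$ summing to $1$, there is a task with a unique DCSP solution whose $n$ concept sequences have these probabilities. In this task, the largest concept risk of an empirical risk minimizer is $1$ if some sequence has not been drawn, and $0$ otherwise.*

For this task, the expected risk of the worst minimizer *equals* the probability of missing a coupon. With $n$ equally likely coupons and fixed $c$, the probability of missing one in $\lceil n\log n+cn\rceil$ draws tends to $1-\exp(-e^{-c})$ as $n\to\infty$ (Erdős and Rényi, 1961). At the threshold of Theorem 4.5, where $c=\log(1/\epsilon)$, this limit is $1-e^{-\epsilon}=\epsilon-O(\epsilon^2)$. The sample size is therefore asymptotically tight for ERM with arbitrary tie-breaking.

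The proposition also shows that the error bound must be read in probability or in expectation. For $n\ge2$, a sample of any size can miss a sequence.

## 5. Limitation

The original proof is already elementary, and our simplification consists in removing steps rather than in a new probabilistic tool. Like the original, it assumes the restricted hypothesis space and exact minimization. The task in Proposition 4.7 has exponentially many concepts, and natural tasks may need fewer samples.

## 6. Conclusion

The learnability criterion of He and Li follows from comparing an intersection of constraints with its sampled part. A unique solution is isolated once all constraints have been seen, while a second solution survives every sample. The only sampling estimate required is the coupon collector's bound, which the theorem itself contains.

## Impact Statement

This work simplifies the proof of a known theorem, and we foresee no societal risk arising from it.

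## Appendix

### A. Proof of Proposition 4.7

Let $\mathcal X=\mathcal Z=\{0,1\}^n$, with elements $c_1,\dots,c_L$. Let $g$ be the identity and $\mu$ uniform. For $j\in[n]$, give probability $p_j$ to the sequence
$$\boldsymbol b_j=(c_1,\dots,c_L,c_j).$$
Suppose that $u_1,\dots,u_L$ are distinct and that $u_{L+1}=u_j$ for some $j\in[n]$, which is then unique. Define $\sigma(u_1,\dots,u_{L+1})$ to be $j$ together with the list of the $j$-th bits of $u_1,\dots,u_L$. Set $\sigma=\bot$ on all other sequences.

A permutation maps $\boldsymbol b_j$ to a sequence of this form with the same $j$. It therefore lies in $C(\boldsymbol b_j)$ exactly when it preserves the $j$-th bit of every concept.

Only the identity preserves all $n$ bits. So the DCSP solution is unique, and by (1) it is the only minimizer once every $\boldsymbol b_j$ has been drawn. If some $\boldsymbol b_j$ has not been drawn, the permutation that flips the $j$-th bit satisfies all sampled constraints. It is then a minimizer, and it mislabels every instance. ∎
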